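\documentclass[conference,10pt]{IEEEtran}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{interpretation}[thm]{Interpretation}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{Vol}}

\begin{document}

\title{Comparing Skewed and Orthogonal Lattices by the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For lattice coset codes on a Gaussian wiretap channel, the standard upper bounds on the receiver's error probability and on the eavesdropper's success probability are Gaussian lattice sums. Karrila and Hollanti proved that skewing a full-rank orthogonal lattice strictly lowers this sum at every noise level. We give a short, self-contained proof of their theorem, including strictness. It uses no Poisson summation, integrals or derivatives. The main step is to evaluate one sum of two squares at a maximum point of a function of one variable.
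\end{abstract}

\section{Introduction}

In lattice coset coding for the Gaussian wiretap channel \cite{OSB}, a message selects a coset of a sparse lattice $\Lambda_e$ in a dense lattice $\Lambda_b$, and a random point of the coset is sent. The intended receiver Bob and the eavesdropper Eve observe this point through additive white Gaussian noise of variances $\sigma_b^2$ and $\sigma_e^2>\sigma_b^2$. The designer wants Bob to decode correctly and Eve to fail. Both aims lead to minimizing
$$
\psi_\Lambda(x)=\sum_{\mathbf{t}\in\Lambda}e^{-x\Vert\mathbf{t}\Vert^2},\qquad x>0.
$$

Karrila and Hollanti \cite{KH} showed that if entries are added above the diagonal of a positive diagonal generator matrix, and the lattice changes as a result, then $\psi_\Lambda(x)$ strictly decreases for every $x>0$. They first apply the multidimensional Poisson formula to show that a proper translate of a lattice has a smaller Gaussian sum. They then induct along a chain of sublattices, following the equality case through changes of basis. The theorem also follows by iterating Bost's subadditivity of theta invariants, together with its equality case \cite[Sec.~2.8]{Bost}.

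The simplest earlier route that we know treats one coordinate at a time. Wang and Ling \cite[Lemma~1 and Eq.~(34)]{WL} use the output distribution of Klein's sampler \cite{Klein} to reduce the non-strict inequality to the translation inequality for $\Z$, which they quote. B\'etermin and Petrache \cite[Prop.~1.3]{BP} obtain a lower bound by a similar reduction. This leaves all the difficulty in the translation inequality, whose usual proof is again Poisson summation (see, e.g., \cite[Prop.~1.2]{BP}).

We remove this analytic input. Our proof has two steps.
\begin{itemize}
\item[i)] By the parallelogram law, a shift that maximizes the Gaussian sum over $\Z$ at the parameter $x$ also maximizes it at $2x$. It therefore does so at arbitrarily large parameters, which only an integer can do.
\item[ii)] The sum over a skewed lattice is a weighted average of products of shifted sums over $\Z$. By i), no product exceeds the sum over the orthogonal lattice, and at least one is smaller.
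\end{itemize}

The weights in ii) are Klein's, used as in \cite{WL}; we only add the observation on strictness. The identity behind i) is a classical addition formula for theta functions. We take its inner product form from Regev and Stephens-Davidowitz \cite{RS}, who combine it with the Cauchy--Schwarz inequality. Their main inequality implies, in particular, that the right side of \eqref{squares} below is nonnegative. Testing such an inequality at a maximizer is also a familiar device, for instance in proofs of Gaussian domination by reflection positivity, cf.~\cite{FILS}. Our contribution is the passage from $x$ to $2x$ in i), which extracts both the translation inequality and its strictness from this one identity. We have not seen that argument elsewhere.

\section{Preliminaries}

We fix the notation and recall what it means for coding. Every series in the proofs has positive terms and may be summed in any order.

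\begin{definition}
The \textit{full-rank lattice} generated by an invertible matrix $M\in\R^{n\times n}$ is $\Lambda=M\Z^n$. Its \textit{volume} is $\vol(\Lambda)=|\det M|$, and its \textit{psi function} is
$$
\psi_\Lambda(x)=\sum_{\omega\in\Z^n}e^{-x\Vert M\omega\Vert^2},\qquad x>0.
$$
\end{definition}

\begin{definition}
For $x>0$ and $u\in\R$, the \textit{shifted Gaussian sum} is
$$
\theta_x(u)=\sum_{k\in\Z}e^{-x(k+u)^2}.
$$
\end{definition}

The function $\theta_x$ is positive and has period $1$. Its series converges uniformly on $[0,1]$, so $\theta_x$ is continuous and attains a global maximum.

\begin{interpretation}
For full-rank lattices $\Lambda_e\subset\Lambda_b\subset\R^n$, Eve's probability of a correct decision and Bob's probability of error obey the bounds
\begin{align}
P_{c,e}&\le\frac{\vol(\Lambda_b)}{(2\pi\sigma_e^2)^{n/2}}\,
\psi_{\Lambda_e}\!\left(\frac1{2\sigma_e^2}\right),\label{eve}\\
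P_{e,b}&\le\frac12\left(\psi_{\Lambda_b}\!\left(\frac1{8\sigma_b^2}\right)-1\right);\label{bob}
\end{align}
see \cite{OSB,KH}. A comparison of psi functions for all $x>0$ thus compares these bounds at all noise levels. The bounds play no part in the proofs.
\end{interpretation}

\section{Skewing and the psi function}

This section contains the whole proof. We begin in dimension one.

\begin{lemma}\label{shift}
For every $x>0$ and $u\in\R$ we have $\theta_x(u)\le\theta_x(0)$, with strict inequality if $u\notin\Z$.
\end{lemma}

\begin{IEEEproof}
The substitution $(k,l)=(p+q,p-q)$ is a bijection between $(k,l)\in\Z^2$ and $(p,q)\in\Z^2\cup(\Z+\frac12)^2$. For real $u,v$, the parallelogram law gives
$$
(k+u+v)^2+(l+u-v)^2=2(p+u)^2+2(q+v)^2.
$$
Multiplying by $-x$, exponentiating and summing, we get
\begin{equation}\label{product}
\theta_x(u+v)\,\theta_x(u-v)=\mathbf{h}(u)\cdot\mathbf{h}(v),
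\end{equation}
where $\mathbf{h}(u)=\bigl(\theta_{2x}(u),\theta_{2x}(u+\frac12)\bigr)\in\R^2$. Hence
\begin{equation}\label{squares}
\begin{split}
\Vert\mathbf{h}(u)-\mathbf{h}(0)\Vert^2
={}&\bigl[\theta_x(2u)\theta_x(0)-\theta_x(u)^2\bigr]\\
&+\bigl[\theta_x(0)^2-\theta_x(u)^2\bigr].
\end{split}
\end{equation}

Let $u$ be any global maximizer of $\theta_x$. The left side of \eqref{squares} is nonnegative and neither bracket is positive, so all three vanish. The second bracket shows that $0$ maximizes $\theta_x$, and this holds for every $x>0$. The left side shows that $\theta_{2x}(u)=\theta_{2x}(0)$, so $u$ also maximizes $\theta_{2x}$.

Repeating this, we find $\theta_y(u)=\theta_y(0)\ge1$ for $y=x,2x,4x,\dots$. If $d$ is the distance from $u$ to $\Z$, then termwise $\theta_y(u)\le e^{-(y-x)d^2}\theta_x(u)$ for these $y$. Letting $y\to\infty$ forces $d=0$. Thus every maximizer is an integer.
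\end{IEEEproof}

\begin{definition}[\cite{KH}]\label{skew}
Let $\Lambda_o$ be the orthogonal lattice generated by $M_o=\diag(a_1,\dots,a_n)$, where all $a_i>0$. A \textit{skewing} of $\Lambda_o$ is a lattice $\Lambda_s=M_s\Z^n$, different from $\Lambda_o$, where $M_s$ is upper triangular and has the same diagonal as $M_o$.
\end{definition}

In matrix terms, $M_s=M_oU$, where $U=(u_{ij})$ is upper triangular with ones on the diagonal. If $U$ were an integer matrix, then $\det U=1$ would give $U\Z^n=\Z^n$ and so $\Lambda_s=\Lambda_o$. A skewing therefore has
\begin{equation}\label{nonint}
u_{ij}\notin\Z\quad\text{for some } i<j.
\end{equation}

We next state the theorem of Karrila and Hollanti and its meaning for coding, and then give the proof.

\begin{thm}\label{main}
If $\Lambda_s$ is a skewing of a full-rank orthogonal lattice $\Lambda_o$, then for every $x>0$,
$$
\psi_{\Lambda_s}(x)<\psi_{\Lambda_o}(x).
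$$
\end{thm}

\begin{interpretation}
Skewing preserves volume, so the theorem has the following consequences, noted in \cite{KH}.
\begin{itemize}
\item[i)] Replacing an orthogonal $\Lambda_b$ by a skewing strictly lowers Bob's bound \eqref{bob}.
\item[ii)] For fixed $\Lambda_b$, replacing an orthogonal $\Lambda_e$ by a skewing that still lies in $\Lambda_b$ strictly lowers Eve's bound \eqref{eve} and keeps the number of messages unchanged.
\end{itemize}
\end{interpretation}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Put $x_i=xa_i^2$ and $s_i(\omega)=\sum_{j>i}u_{ij}\omega_j$, so that $x\Vert M_s\omega\Vert^2=\sum_i x_i(\omega_i+s_i(\omega))^2$. Give each $\omega\in\Z^n$ the positive weight
$$
P(\omega)=\prod_{i=1}^n\frac{e^{-x_i(\omega_i+s_i(\omega))^2}}{\theta_{x_i}(s_i(\omega))}.
$$
These weights sum to $1$. Indeed, $\omega_1$ occurs only in the numerator of the first factor, and summing over $\omega_1$ turns that factor into $1$. The same then applies to $\omega_2,\dots,\omega_n$ in turn. By Lemma~\ref{shift},
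\begin{align*}
\psi_{\Lambda_s}(x)
&=\sum_{\omega\in\Z^n}P(\omega)\prod_{i=1}^n\theta_{x_i}(s_i(\omega))\\
&<\prod_{i=1}^n\theta_{x_i}(0)=\psi_{\Lambda_o}(x).
\end{align*}
The inequality is strict because, for $i,j$ as in \eqref{nonint}, the unit vector $\omega=\mathbf{e}_j$ has $s_i(\omega)=u_{ij}\notin\Z$.
\end{IEEEproof}

\begin{rem}
A reader who takes Jacobi's transformation formula
$$
\theta_x(u)=\sqrt{\pi/x}\,\sum_{m\in\Z}e^{-\pi^2m^2/x}\cos(2\pi mu)
$$
as given can read Lemma~\ref{shift} off it. That formula, however, carries all the work. Its usual proof computes the Fourier coefficients of a periodization, evaluates the Fourier transform of the Gaussian, and invokes a theorem that recovers a function from its Fourier series. Above, these three steps are replaced by the substitution $(k,l)=(p+q,p-q)$ and the choice of a maximizer.
\end{rem}

\begin{ex}
The planar case shows that the one-dimensional inequality cannot be bypassed. Take $M_o=\diag(1,a)$ and $u_{12}=u\notin\Z$. Since $\theta_x$ is even,
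$$
\psi_{\Lambda_o}(x)-\psi_{\Lambda_s}(x)
=2\sum_{m\ge1}e^{-xa^2m^2}\bigl(\theta_x(0)-\theta_x(mu)\bigr).
$$
After multiplication by $\frac12e^{xa^2}$, the right side tends to $\theta_x(0)-\theta_x(u)$ as $a\to\infty$, because $\theta_x$ is bounded. Hence any proof of Theorem~\ref{main} also proves $\theta_x(u)\le\theta_x(0)$.
\end{ex}

\section{Conclusions}

We have reproved that every skewing of a full-rank orthogonal lattice has a strictly smaller psi function at every $x>0$. Beyond algebra, the argument needs only rearrangement of positive series, one elementary limit, and the existence of a maximum of a continuous periodic function. Dual lattices and Fourier analysis do not enter, and strictness comes from a single non-integer matrix entry.

\end{document}
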